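# The Multi-Band Robust Knapsack Problem – Faster Algorithms by Shared Tables and Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Claßen, Koster and Schmeink solve the $K$-band robust knapsack problem with $n$ items and capacity $B$ in time $O(K!\,n^{K+1}B)$. In this paper, we lower the exponent of $n$. We first give a dynamic program with complexity $O\big(K^6\binom{n+K}{K}B\big)$ for $K\ge3$ and $O(n^2B\log n)$ for $K=2$. For fixed $K\ge 2$ and $c\log B\le n\le B$, where $c$ depends on $K$, we prove that the order $n^KB$ is optimal, up to a power of $\log B$, among dynamic programs that only add and maximize profits. We then pass this barrier for large fixed $K$ by fast matrix multiplication. If $P$ is the total profit, the problem can be solved in time $O(n^{0.9K+1}B^{53}P^2)$, and also in time $O(n^{0.999K+1}BP^2)$. For arbitrary profits, we obtain expected time $n^{0.9997K+1}B^{O(1)}$, where the exponent of $B$ does not depend on $K$.

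## 1. Introduction

In the knapsack problem (KP), we are given items $N=\{1,\dots,n\}$ with weights and profits, and we look for a most profitable subset of weight at most $B$. Dynamic programming algorithms (DPs) solve it in time $O(nB)$ or $O(nP)$, where $P$ is the sum of all profits [11]. For general instances, the first bound has been improved only by a sublogarithmic factor [19].

The $\Gamma$-robust knapsack problem ($\Gamma$-RKP) of Bertsimas and Sim [3] requires the chosen items to fit even if up to $\Gamma$ of them become heavier. Monaci, Pferschy and Serafini [13] solve it in time $O(n\Gamma B)$. They sort the items by deviation and count the selected items until $\Gamma$ is reached.

The multi-band RKP allows $K$ deviation values per item, with a budget $\Gamma_k$ for each band $k$. Büsing and D'Andreagiovanni [4] reduce binary problems with such uncertainty to $(n+1)^{K^2}$ nominal problems. Claßen, Koster and Schmeink [6] lower this number to $O(K!\,n^K)$. This gives their main theorem, a DP with complexity $O(K!\,n^{K+1}B)$, which to our knowledge is the best published bound that is linear in $B$. For fixed $K$, one may also enumerate $K-1$ dual variables and treat the last band by [13]. However, this is still of order $n^{K+1}B$ when the budgets are proportional to $n$, as in the experiments of [6].

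In this paper, we improve this theorem in two ways. First, we share DP tables among the nominal problems. For fixed $K\ge3$, each of them then costs only $O(B)$ on average, and the complexity drops to $O(n^KB)$ without any assumption on the data (Theorem 3.3). For $K=2$, a logarithmic factor is added. We also prove that pure DPs cannot do better by more than a power of $\log B$ when $c\log B\le n\le B$ (Theorem 4.3).

Second, we show that the coefficient of $K$ in the exponent can be pushed below one (Theorem 5.3 and Corollary 5.4). It becomes $7/8+\varepsilon$ at the price of a polynomial in $B$ and $P$, and $0.9997$, with randomization, at the price of a polynomial in $B$ alone. The degrees of these polynomials do not depend on $K$. Thus, if $B$ is bounded by a fixed polynomial in $n$, we gain a factor $n^{\Omega(K)}$ over [6] for large $K$.

The paper has the following structure. Section 2 recalls the dual formulation and describes the relevant dual vectors. Section 3 develops the new DP, and Section 4 contains the lower bounds. The algorithm based on matrix products follows in Section 5, and Section 6 concludes.

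## 2. Dual Formulation of the Multi-Band RKP

Each item $i\in N$ has a profit $p_i$, a nominal weight $\bar a_i$ and deviations $\hat a_i^1<\dots<\hat a_i^K$, all non-negative integers. The budgets $\Gamma_k$, the capacity $B$ and the total profit $P$ are positive integers. We assume $K\ge 2$ and, without loss of generality, $\Gamma_k\le n$. Arithmetic on weights and profits has unit cost, as in [6], and logarithms are binary.

We regard the nominal weight as band $0$ and write
$$V=\{0,\dots,K\},\qquad a_i^0=\bar a_i,\qquad a_i^k=\bar a_i+\hat a_i^k\quad(k\ge1).$$
The *robust weight* $W(S)$ of $S\subseteq N$ is the maximum of $\sum_{i\in S}a_i^{k(i)}$ over all maps $k(\cdot):S\to V$ that use each band $k\ge1$ at most $\Gamma_k$ times. The $K$-band RKP is
$$\max\{p(S)\mid S\subseteq N,\ W(S)\le B\}.\tag{1}$$
Subsets of feasible sets are feasible. Items with $a_i^K>B$ can never be packed, so our algorithms delete them in advance.

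Throughout, a *dual vector* is a vector $\pi\in\mathbb R^V_{\ge0}$ with $\pi_0=0$. Let
$$a_i(\pi)=\max_{k\in V}\,(a_i^k-\pi_k),\qquad W_\pi(S)=\sum_{k=1}^K\Gamma_k\pi_k+\sum_{i\in S}a_i(\pi).$$
Total unimodularity and LP duality give [6, Section 2]
$$W(S)=\min\{W_\pi(S)\mid \pi\text{ is a dual vector}\}.\tag{2}$$

To express non-negativity conveniently, we introduce a dummy item $0$ with $a_0^k=0$ for all $k$ and set $N_0=N\cup\{0\}$. Band $k$ is *active* for $i\in N_0$ at $\pi$ if $a_i^k-\pi_k=a_i(\pi)$. For the dummy item, this means $\pi_k=0$. If $k$ and $l$ are both active for $i$, then $\pi_k-\pi_l$ equals the *threshold*
$$\theta_i^{kl}:=a_i^k-a_i^l .$$
We call $\pi$ *basic* if there is a spanning tree on $V$ in which each edge $kl$ can be labeled with an item of $N_0$ for which $k$ and $l$ are active.

**Lemma 2.1.** *For every $S\subseteq N$, the minimum in (2) is attained at a basic vector. Every basic vector lies in $\{0,\dots,B\}^V$.*

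*Proof.* Join two bands if both are active for some item of $S\cup\{0\}$. Choose a minimizer $\pi$ for which this graph has the fewest components, and suppose that a component $C$ does not contain band $0$. Then $\pi_k>0$ for all $k\in C$, and the active bands of each item of $S\cup\{0\}$ lie either all inside or all outside $C$.

Subtract $t$ from $\pi_k$ for all $k\in C$. Let $t^*>0$ be the first value at which a band of $C$ becomes active for an item whose active bands were outside $C$. Because of the dummy item, $t^*\le\min_{k\in C}\pi_k$. For small $\varepsilon>0$, the objective is affine in $t$ on $[-\varepsilon,t^*]$ and minimal at $t=0$, so it is constant there. At $t^*$, all old edges remain and a new edge leaves $C$. This contradicts the choice of $\pi$.

A basic vector is integral, because $\pi_0=0$ and all differences along the tree are integral. Every band $k$ is active for some item $i$, so $\pi_k\le a_i^k-a_i^0\le B$. ∎

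Basic vectors are vertices of a tropical hyperplane arrangement [8]. The next lemma is the tropical Cramer rule [18] in our notation, and we include its short proof.

**Lemma 2.2.** *For any number $K\ge1$ of bands, a list of at most $\binom{n+K}{K}$ integral dual vectors containing all basic vectors can be computed in time $O\big(K^4\binom{n+K}{K}\big)$.*

*Proof.* Let $\pi$ be basic, with edge labels $i_1,\dots,i_K$. For $j\in V$, let $\alpha_j$ be the maximum of $\sum_t a_{i_t}^{\varphi(t)}$ over all bijections $\varphi:\{1,\dots,K\}\to V\setminus\{j\}$. Since $a_i^k\le a_i(\pi)+\pi_k$, we have
$$\alpha_j\le\sum_ta_{i_t}(\pi)+\sum_{k\ne j}\pi_k .$$
Mapping each tree edge to its end farther from $j$ attains equality. Hence $\pi_j=\alpha_0-\alpha_j$, so the multiset of labels determines $\pi$.

For each of the $\binom{n+K}{K}$ multisets of $K$ elements of $N_0$, we solve these $K+1$ assignment problems and keep the resulting vector if it is non-negative. ∎

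## 3. A Dynamic Programming Algorithm with Shared Tables

Solving one KP per basic vector costs $O(nB)$ each. The tables cannot be reused directly, since a change of $\pi$ changes the item weights. We therefore treat one band by counting, as in [13], which makes its table independent of the numerical value of $\pi$. In this section, $\beta:=\binom{n+K}{K}$.

### 3.1. Releasing One Band

Fix $\kappa\in\{1,\dots,K\}$ and let $V'=V\setminus\{\kappa\}$. Let $\Lambda_\kappa$ be the list of Lemma 2.2 for the instance without band $\kappa$. Then
$$n|\Lambda_\kappa|\le n\binom{n+K-1}{K-1}\le K\beta.\tag{3}$$
For $\lambda\in\Lambda_\kappa$, define
$$u_i=\max_{k\in V'}(a_i^k-\lambda_k),\qquad g_i=a_i^\kappa-u_i,\qquad B_\lambda=B-\sum_{k\in V'\setminus\{0\}}\Gamma_k\lambda_k .$$
We discard $\lambda$ if $B_\lambda<0$. Order the items by decreasing $\tilde g_i:=g_i+i/(n+1)$, and let $R_j=\{i\in N\mid\tilde g_i\ge\tilde g_j\}$ be the initial segment ending with item $j$.

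With $\max\emptyset=-\infty$, we use the values
$$\begin{aligned}
F(R,c,b)&=\max\Big\{p(S)\ \Big|\ S\subseteq R,\ |S|=c,\ \sum_{i\in S}a_i^\kappa\le b\Big\},\\
G_\lambda(j,b)&=\max\Big\{p(S)\ \Big|\ S\subseteq N\setminus R_j,\ \sum_{i\in S}u_i\le b\Big\},\\
H_\lambda&=\max\Big\{p(S)\ \Big|\ S\subseteq N,\ \sum_{i\in S}\max\{u_i,a_i^\kappa\}\le B_\lambda\Big\}.
\end{aligned}$$

**Lemma 3.1.** *The optimal value of (1) is the largest of the numbers*
$$H_\lambda\qquad\text{and}\qquad F(R_j,\Gamma_\kappa,b)+G_\lambda(j,B_\lambda-b),\tag{4}$$
*taken over all $\kappa$, all $\lambda\in\Lambda_\kappa$, all $j\in N$ with $g_j\ge0$ and all $b\in\{0,\dots,B_\lambda\}$.*

*Proof.* Extend $\lambda$ to a dual vector $\pi$. If $\pi_\kappa=0$, the constraint defining $H_\lambda$ reads $W_\pi(S)\le B$. If $\pi_\kappa=g_j\ge0$, then $a_i(\pi)=a_i^\kappa-g_j$ for $i\in R_j$ and $a_i(\pi)=u_i$ otherwise. For $|S\cap R_j|=\Gamma_\kappa$, the terms containing $g_j$ cancel, and
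$$W_\pi(S)=B-B_\lambda+\sum_{i\in S\cap R_j}a_i^\kappa+\sum_{i\in S\setminus R_j}u_i.\tag{5}$$
By (2), every finite number in (4) is therefore the profit of a feasible set.

Conversely, let $S$ be optimal and let $\pi$ be a basic minimizer in (2). Its tree has a leaf $\kappa\neq0$. The tree without this leaf shows that the restriction $\lambda$ of $\pi$ to $V'$ is basic, so $\lambda\in\Lambda_\kappa$. Moreover, $B_\lambda\ge0$. We may replace $\pi_\kappa$ by any minimizer over $t\ge0$ of the convex function
$$\Gamma_\kappa t+\sum_{i\in S}\max\{g_i-t,0\}.$$
If fewer than $\Gamma_\kappa$ items of $S$ have $g_i\ge0$, then $t=0$ is a minimizer and $H_\lambda\ge p(S)$.

Otherwise, let $j$ be the $\Gamma_\kappa$-th item of $S$ in our order. Then $t=g_j\ge0$ is a minimizer and $|S\cap R_j|=\Gamma_\kappa$. By (5), the second number in (4) is at least $p(S)$ for $b=\sum_{i\in S\cap R_j}a_i^\kappa$. ∎

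### 3.2. Sharing the Tables

The values $F(R_j,\cdot,\cdot)$ depend on $\lambda$ only through the set $R_j$, and these sets have a common structure. For $k\in V'$, let $\operatorname{rank}_k(i)\in\{1,\dots,n\}$ be the position of $i$ when the items are sorted by decreasing $\theta_i^{\kappa k}+i/(n+1)$. For an integer vector $y$ indexed by $V'$, let
$$D(y)=\{i\in N\mid \operatorname{rank}_k(i)\le y_k\ \ \forall k\in V'\}.$$
Since $g_i=\min_{k\in V'}(\theta_i^{\kappa k}+\lambda_k)$, we have
$$i\in R_j\iff \theta_i^{\kappa k}+\frac{i}{n+1}\ge\tilde g_j-\lambda_k\quad\forall k\in V'.\tag{6}$$
Thus, every $R_j$ equals $D(y)$ for some $y\in\{0,\dots,n\}^{V'}$, and the rankings do not depend on $\lambda$.

We evaluate all these sets by the usual offline divide-and-conquer scheme. The saving comes from keeping only those counts $c$ from which $\Gamma_\kappa$ can still be reached.

**Lemma 3.2.** *Given at most $K\beta$ points $y\in\{0,\dots,n\}^{V'}$, all values $F(D(y),\Gamma_\kappa,b)$ with $0\le b\le B$ can be computed in total time $O(K^5\beta B)$ if $K\ge3$, and $O(n^2B\log(2\Gamma_\kappa))$ if $K=2$.*

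*Proof.* Let $L\le2n$ be the smallest power of two exceeding $n$. For each power of two $s\le L$, consider the cubes $y+\{0,\dots,s-1\}^{V'}$ with $y\in s\mathbb Z^{V'}$ that contain a given point. There are at most $\min\{K\beta,(1+n/s)^K\}$ of them. The cubes form a tree under inclusion, which we build from the bottom up by radix sorting each level. This takes less time than the computation below.

For a cube with corner $y$ and side $s$, we store
$$F(D(y),c,b)\quad\text{for}\quad\max\{0,\Gamma_\kappa-K(s-1)\}\le c\le\Gamma_\kappa,\quad 0\le b\le B.\tag{7}$$
At the root, $D(0)=\emptyset$. At the leaves, (7) contains the required values.

Let a cube with corner $y'$ and side $s$ have a parent with corner $y$ and side $2s$. Then $D(y)\subseteq D(y')$. Each additional item satisfies $y_k<\operatorname{rank}_k(i)\le y_k+s$ for some $k$, so there are at most $Ks$ of them. We insert them one by one using
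$$F(R\cup\{i\},c,b)=\max\{F(R,c,b),\ F(R,c-1,b-a_i^\kappa)+p_i\},$$
where negative arguments give $-\infty$. Each insertion raises the smallest available count by at most one. Since
$$\Gamma_\kappa-K(2s-1)+Ks=\Gamma_\kappa-K(s-1),$$
we obtain all of (7) for the child. This takes time $O(K^2s\min\{s,\Gamma_\kappa\}B)$.

For $K=2$, we use $1+n/s\le3n/s$. The level with side $s$ costs $O(n^2B\min\{1,\Gamma_\kappa/s\})$, and the sum over all powers of two is $O(n^2B\log(2\Gamma_\kappa))$.

For $K\ge3$, the levels with $s\le K$ cost $O(K^2B)\cdot K\beta\cdot\sum_{s\le K}s^2=O(K^5\beta B)$, where $s$ again runs over powers of two. For the other levels, note that $\beta=\prod_{j=1}^K(1+n/j)\ge(1+n/K)^K$. Hence
$$\sum_{K<s\le L}\Big(1+\frac ns\Big)^Ks^2\le\Big(1+\frac nK\Big)^{K-3}\sum_{s>K}\frac{27n^3}{s}\le54K^2\beta,$$
and these levels cost $O(K^4\beta B)$. ∎

**Theorem 3.3.** *There is a deterministic DP that solves the $K$-band RKP in time*
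$$O\Big(K^6\binom{n+K}{K}B\Big)\quad\text{if }K\ge3,\qquad O\big(n^2B\log(\Gamma_1+\Gamma_2)\big)\quad\text{if }K=2.$$

*Proof.* Fix $\kappa$ and compute $\Lambda_\kappa$ and the rankings. For each $\lambda$, we have $|g_i|\le B$, so counting sort orders the items in time $O(n+B)$. By (6), one scan of each ranking then yields the points $y$ of all sets $R_j$ in time $O(Kn)$. By (3), there are at most $K\beta$ points altogether, and Lemma 3.2 provides all values of $F$ in (4).

For each $\lambda$, one run of the classical DP gives $H_\lambda$. A second run, in reverse item order, gives all values $G_\lambda(j,b)$. These runs and the evaluation of (4) take time $O(nB)$ per vector, hence $O(K\beta B)$ in total.

We sum over the $K$ choices of $\kappa$ and apply Lemma 3.1. An optimal set is found by backtracking. ∎

Since $\binom{n+K}{K}\le(K+1)n^K$, this improves the bound of [6] by a factor $\Omega(n)$ uniformly in $K\ge3$.

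## 4. Lower Bounds

In this section, we show that Theorem 3.3 is nearly the best that pure dynamic programming can achieve. The same construction also limits general algorithms.

### 4.1. Items Attached to Pairs of Bands

Let $m$ and $\Gamma$ be positive integers, and set $\Gamma_k=\Gamma$ for all $k$. Let $J=\binom{K+1}{2}$ be the number of pairs in $V$. Each item $e$ has a *pair* $k<l$ of bands, a *shift* $\delta_e\in\{-m,\dots,m\}$ and an integer *size* $w_e\ge1$. Its weights are
$$a_e^j=w_e+(4m+1)j+\begin{cases}3m+\delta_e&j=k,\\3m-\delta_e&j=l,\\0&\text{otherwise.}\end{cases}$$
They are positive and strictly increasing in $j$.

The *degree* of a band in an item set is the number of items whose pair contains it. A set $S$ is *regular* if every band of $V$ has degree $2\Gamma$, which implies $|S|=(K+1)\Gamma$. It is *consistent with* a vector $\sigma\in\mathbb R^V$, $\sigma_0=0$, if $\delta_e=\sigma_k-\sigma_l$ for each $e\in S$ with pair $k<l$. Let
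$$A=(4m+1)J\Gamma+3m(K+1)\Gamma.$$

**Lemma 4.1.** *Every regular set satisfies $W(S)\ge A+w(S)$. If equality holds, then $S$ is consistent with some $\sigma$. If $S$ is consistent with some $\sigma\in[0,m]^V$, then equality holds.*

*Proof.* Write a dual vector as $\pi_j=(4m+1)j+2\sigma_j$. Restricting the maximum in $a_e(\pi)$ to the pair of $e$ gives
$$a_e(\pi)\ge w_e+3m-\sigma_k-\sigma_l+|\delta_e-\sigma_k+\sigma_l|.$$
By regularity, the terms linear in $\sigma$ cancel in $W_\pi(S)$, so
$$W_\pi(S)\ge A+w(S)+\sum_{e\in S}|\delta_e-\sigma_k+\sigma_l|.$$
Together with (2), this proves the first two claims.

If $\sigma\in[0,m]^V$, then $\pi$ is a dual vector. The bands outside the pair of $e$ contribute at most $w_e$ to the maximum, while the pair contributes at least $w_e+m$. Hence both inequalities are equations. ∎

### 4.2. Pure Dynamic Programs

Fix the weights, the budgets and the capacity. A *pure DP*, or $(\max,+)$-circuit [10], is a circuit with inputs $p_1,\dots,p_n,0$ and binary gates $\max$ and $+$ that outputs the value of (1) for every $p\in\mathbb Z^n_{\ge0}$. Its structure may depend arbitrarily on the fixed data. The algorithm behind the main theorem of [6] and the algorithm of Theorem 3.3 are of this kind, as the positions of the entries $-\infty$ do not depend on $p$.

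We use the method of exchanging parse trees, which goes back to Jerrum and Snir [9]. Our choice of a gate with three branches is inspired by the treewidth bound of Komarath, Pandey and Rahul [12]. To obtain the factor $B$ as well, we need sizes with evenly spread subset sums. They are provided by a standard Fourier argument, given in Appendix A.

**Lemma 4.2.** *There is a constant $c_1=c_1(K)$ with the following property. For every prime $q\ge c_1$ and every integer $h\ge c_1\log q$, one can give sizes from $\{1,\dots,q\}$ to $2hJ$ objects such that every set $Y$ of at least $h/2$ objects has at most $2^{|Y|+1}/q$ subsets of any one total size.*

**Theorem 4.3.** *For every $K\ge2$ there is a constant $c$ such that the following holds whenever $B\ge2$ and $c\log B\le n\le B$. There are weights and budgets for at most $n$ items, and a capacity of at most $B$, for which every pure DP has at least $n^KB/(\log B)^c$ gates.*

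*Proof.* **The instance.** Let $h=2\lceil c_1\log B\rceil$ and $m=\lfloor n/(c_2h)\rfloor$, and let $q$ be a prime between $B/(2c_2h)$ and $B/(c_2h)$. Here $c_2=c_2(K)$ is a large constant. For sufficiently large $c$, we have $m\ge1$ and $q\ge c_1$.

Each pair of bands receives $2h$ *slots*, and the $2hJ$ slots receive sizes by Lemma 4.2. For every slot and every shift in $\{-m,\dots,m\}$, we create an item with the pair and the size of that slot. We set $\Gamma=hK/2$.

A *selection* is a set $X$ containing exactly $h$ slots of each pair. There are at least $2^{2hJ}/(2h+1)^J$ selections, and their sizes lie in $\{1,\dots,hJq\}$. Let $\tau$ be the most frequent size, and take $A+\tau$ as the capacity. For large $c_2$, there are at most $n$ items and $A+\tau\le B$.

For $\sigma\in\{0,\dots,m\}^V$ with $\sigma_0=0$, let $S(\sigma,X)$ consist of the items in the slots of $X$ whose shifts are consistent with $\sigma$. This set is regular. Let $\mathcal F$ be the family of all $S(\sigma,X)$ with $w(X)=\tau$. Then
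$$|\mathcal F|\ge\frac{m^K\,2^{2hJ}}{(2h+1)^J\,hJq}.\tag{8}$$
By Lemma 4.1, each member of $\mathcal F$ uses the capacity exactly. As all weights are positive, it is a maximal feasible set.

**Parse trees.** Unfold a pure DP into a tree, and keep one input of each $\max$-gate and both inputs of each $+$-gate. The leaves of such a *parse tree* form a multiset of items, and the output of the DP is the largest profit of these multisets.

Taking unit vectors for $p$ shows that no item is repeated in a parse tree. Taking the incidence vector of the item set of a parse tree shows that this set is feasible. Taking the incidence vector of a maximal feasible set then shows that it is the item set of some parse tree. We fix one such tree for each $S\in\mathcal F$.

**Choice of a gate.** Call $E\subseteq S$ *heavy* if the pairs from which $E$ contains at least $h/2$ items form a connected spanning graph on $V$. A heavy set has at least $Kh/2\ge h\ge2$ items. Since a graph or its complement is connected, at least one of $E$ and $S\setminus E$ is heavy.

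Start at the root of the parse tree, and move to a child with a heavy item set as long as there is one. This walk ends at a $+$-gate. Let $E_1$ and $E_2$ be the item sets below its two inputs, and let $E_3=S\setminus(E_1\cup E_2)$. The set $E_1\cup E_2$ is heavy, whereas $E_1$ and $E_2$ are not. Hence
$$S\setminus E_t\ \text{ is heavy for }t=1,2,3.\tag{9}$$
The *type* of $S$ consists of this gate and the degrees of all bands in $E_1$ and in $E_2$. Each gate belongs to at most $(hK+1)^{2K+2}$ types.

**Sets of one type.** Let $S=S(\sigma,X)$ and $S'=S(\sigma',X')$ have the same type, and let $t\in\{1,2,3\}$. Exchanging the corresponding parts of the two parse trees gives parse trees for
$$(S\setminus E_t)\cup E'_t\qquad\text{and}\qquad(S'\setminus E'_t)\cup E_t.$$
Both unions are therefore disjoint and feasible. They are regular because the degrees agree. By Lemma 4.1, both have size at most $\tau$, and their sizes add up to $2\tau$. Thus both have size exactly $\tau$, which gives $w(E_t)=w(E'_t)$, and both attain equality in Lemma 4.1.

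In particular, the first union is consistent with some vector. By (9), its subset $S\setminus E_t$ is consistent only with $\sigma$. So $E'_t$ is consistent with $\sigma$. As this holds for all three values of $t$, we get $\sigma'=\sigma$.

Within one type, we may therefore identify items with slots. Choose $t\in\{1,2\}$ with $|E_t|\ge h/2$; the type determines these cardinalities. Let $Y$ be the union of the sets $E_t$ over all members of the type. By the disjointness above, all sets $S\setminus E_t$ lie in the set $\bar Y$ of the remaining slots, and $|\bar Y|\ge h$ by (9). The sizes of $E_t$ and of $S\setminus E_t$ are the same for all members. By Lemma 4.2, the type has at most
$$\frac{2^{|Y|+1}}{q}\cdot\frac{2^{|\bar Y|+1}}{q}=\frac{4\cdot2^{2hJ}}{q^2}$$
members. With (8), the number of gates is at least
$$\frac{m^Kq}{4hJ\,(2h+1)^J(hK+1)^{2K+2}},$$
which is at least $n^KB/(\log B)^c$ for sufficiently large $c$. ∎

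### 4.3. General Algorithms

Unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides in time $f(K)\nu^{o(K)}$, with $f$ computable, whether a graph on $\nu$ vertices has a clique of size $K$ [5]. This bound carries over to our problem.

**Proposition 4.4.** *Unless ETH fails, the $K$-band RKP cannot be solved in time $f(K)(nBP)^{o(K)}$ for any computable $f$.*

*Proof.* Let a graph on $\{1,\dots,\nu\}$ be given. By adding a universal vertex, we may assume that $K$ is even. Put $s_v=v+2\nu v^2$, $m=s_\nu$ and $\Gamma=K/2$. A non-zero difference $s_u-s_v$ determines $u-v$ and $u^2-v^2$, and hence $(u,v)$.

Each pair $0<l$ receives an item with shift $-s_v$ for every vertex $v$. Each other pair receives an item with shift $s_u-s_v$ for every ordered pair of adjacent vertices. Number the pairs by $t=0,\dots,J-1$. The items of pair $t$ get profit $J2^J+2^t$, and their size is $A+1$ times their profit. Let $P^*=J^22^J+2^J-1$ and $B=A+(A+1)P^*$.

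Since $W(S)\ge w(S)$, every feasible set has profit at most $P^*$. A set of profit $P^*$ has exactly $J$ items. Any $J$ powers of two with sum $2^J-1$ are distinct, so such a set has one item per pair and is regular.

If this set is feasible, it is consistent with some $\sigma$ by Lemma 4.1. Then $\sigma_l=s_{v_l}$ for pairwise adjacent vertices $v_1,\dots,v_K$. Conversely, a clique gives a feasible set of profit $P^*$ by the same lemma. Finally, $nBP$ is at most a computable function of $K$ times $\nu^{O(1)}$. ∎

## 5. An Improved Algorithm for Many Bands

Under ETH, the exponent must thus grow linearly in $K$. We now show that its slope can be less than one. In this section, $K$ is fixed and the constants in the $O$-notation may depend on it.

We first cover the dual vectors by about $n^{K/2}$ cells, in each of which every item depends on at most two dual variables. This is modeled on the trellis partition of Overmars and Yap [16]. Their construction is for axis-parallel boxes, whereas our boundaries involve all differences $\pi_k-\pi_l$, so a different construction is needed. Inside a cell, we reduce the problem to finding a triangle, in the manner of Nešetřil and Poljak [14].

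### 5.1. Covering the Dual Vectors

Let $r=\lceil\sqrt{n+1}\,\rceil$. A *cell* is a family of integer intervals $I_{kl}$, one for each pair $k<l$ in $V$. It *contains* $\pi$ if $\pi_k-\pi_l\in I_{kl}$ for all pairs. The pair $kl$ is *undecided* for $i\in N_0$ if $|I_{kl}|>1$ and $\theta_i^{kl}\in I_{kl}$, and *decided* otherwise. A cell is *good* if

(a) each pair is undecided for fewer than $r$ items, and

(b) for each item and each triple of bands, at least one pair of the triple is decided.

**Lemma 5.1.** *In time $O(n^{K/2+1}\log^K(2B))$, one can compute $O(n^{K/2}\log^K(2B))$ good cells that together contain all dual vectors in $\{0,\dots,B\}^V$.*

*Proof.* For each pair $kl$, sort the $n+1$ thresholds $\theta_i^{kl}$ and call those at positions $r,2r,\dots$ the *walls* of the pair. Each pair has between $1$ and $r$ walls. An interval without a wall contains the thresholds of fewer than $r$ items.

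We first construct a good cell for a given $\pi$, and then count the possible outcomes.

**Construction.** We maintain a partition of $V$ into blocks, starting with singletons. The interval $I_{kl}$ is fixed as soon as $k$ and $l$ share a block. There are two kinds of *candidates*.

1. A wall $\theta$ of a pair $kl$ that is not inside a block. Its *distance* is $|\pi_k-\pi_l-\theta|$.
2. An item $i\in N_0$ together with a triple of bands that is not inside a block, provided that any pair of the triple lying inside a block is undecided for $i$. Its *distance* is the maximum of $|\pi_k-\pi_l-\theta_i^{kl}|$ over the three pairs.

While there is more than one block, choose a candidate of minimum distance $d$. Let $s$ be the largest power of two with $s\le\max\{d,1\}$. Merge the two or three blocks that contain the bands of the candidate. Each newly joined pair receives the interval $\{js,\dots,(j+1)s-1\}$, $j\in\mathbb Z$, that contains $\pi_k-\pi_l$.

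**The cell is good.** Candidates only disappear, and their distances do not change. Hence $d$ and $s$ never decrease, and after each step all fixed intervals have at most $s$ elements. Every fixed interval therefore satisfies
$$|\pi_k-\pi_l-\theta|\ge d\quad\Longrightarrow\quad|I_{kl}|=1\ \text{ or }\ \theta\notin I_{kl}.\tag{10}$$
When a pair is joined, all its walls were candidates and so have distance at least $d$. Thus (10) gives (a).

For (b), fix an item and a triple, and consider the step in which the triple becomes part of a single block. If they did not form a candidate before this step, one of the three pairs was already decided. Otherwise their distance is at least $d$, and (10) shows that one pair is decided after the step.

**Counting.** A step is specified by the candidate, the number $s$ and the new intervals. Since $d\le2B$, there are $O(\log(2B))$ values of $s$.

For a newly joined pair $kl$, let $k'$ and $l'$ be bands of the candidate in the old blocks of $k$ and $l$. Then
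$$\pi_k-\pi_l=(\pi_k-\pi_{k'})+(\pi_{k'}-\pi_{l'})+(\pi_{l'}-\pi_l).$$
The earlier intervals determine each outer term up to an error of $s$. The candidate determines the middle term up to an error of $d<2s$. So each new interval has $O(1)$ possibilities.

There are $O(r)$ candidates that merge two blocks: such a candidate is a wall, or it involves an item for which an already joined pair is undecided, and (a) applies to that pair. There are $O(n)=O(r^2)$ candidates that merge three blocks. The number of blocks falls by $K$ in at most $K$ steps, so there are $O(r^K\log^K(2B))$ sequences of steps.

We enumerate these sequences without knowing $\pi$, abandon a branch as soon as $s$ decreases or (a) fails, and keep the good cells. Each step and each final test takes time $O(n)$. ∎

**Lemma 5.2.** *Given a good cell, one can compute in time $O(n)$ sets $V_i\subseteq V$, $i\in N$, with $|V_i|\le2$ such that every $\pi$ in the cell satisfies*
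$$a_i(\pi)=\max_{k\in V_i}\,(a_i^k-\pi_k).$$

*Proof.* If $kl$ is decided for $i$, then the sign of
$$(a_i^k-\pi_k)-(a_i^l-\pi_l)=\theta_i^{kl}-(\pi_k-\pi_l)$$
is determined by $I_{kl}$. Mark the band with the smaller value, or the one with the smaller index in case of equality. Let $V_i$ be the set of unmarked bands. By (b), $|V_i|\le2$. For any $\pi$ in the cell, the active band with the largest index is unmarked. ∎

If some $V_i$ is empty, the cell contains no dual vector and we discard it.

### 5.2. Reduction to Matrix Products

The $(\max,+)$-product of two matrices $X$ and $Y$ has the entries $\max_v(X_{uv}+Y_{vw})$.

**Theorem 5.3.** *Let $K\ge2$ and $t\ge1$ be fixed integers. Suppose that the $(\max,+)$-product of two $M\times M$ matrices with entries in $\{0,\dots,P\}\cup\{-\infty\}$ can be computed in (expected) time $O(\phi(P)M^\mu)$, where $\mu\ge2$ and $\phi\ge1$. Then the $K$-band RKP can be solved in (expected) time*
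$$O\Big(\phi(P)\;n^{\left(\frac12+\frac\mu6+\frac{\mu}{2t}\right)K+1}\,B^{t+3}\Big).$$

*Proof.* We go through all cells of Lemma 5.1 and all spanning trees $T$ on $V$, rooted at $0$.

**Splitting the tree.** Start with $Z=\{0\}$. As long as possible, take a deepest non-root node whose remaining subtree has more than $K/t$ nodes, add it to $Z$ and cut off its subtree. This happens at most $t-1$ times, and every component of $T-Z$ has at most $K/t$ nodes.

Distribute the components over three groups $U_1,U_2,U_3$, always adding to a smallest group. Then $|U_g|\le(1/3+1/t)K$ for each $g$. We go through all choices of values $\pi_k\in\{0,\dots,B\}$ for $k\in Z\setminus\{0\}$, and of non-negative integers $b_1,b_2,b_3$ with sum $B$.

**Configurations.** For an edge $kl$ of $T$ with $k<l$, let $\Delta_{kl}=I_{kl}$ if $|I_{kl}|=1$. Otherwise, let $\Delta_{kl}$ be the set of thresholds $\theta_i^{kl}$, $i\in N_0$, that lie in $I_{kl}$. By (a), $|\Delta_{kl}|\le r$.

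For each node of $U_g$, choose the difference along the edge to its parent from the corresponding set $\Delta_{kl}$. The parent lies in $Z$ or in the same component, so these choices determine $\pi$ on $U_g$. If all resulting values are non-negative, we call the outcome a *configuration* of $U_g$. An empty group has one empty configuration. Each group has at most
$$M=O\big(n^{(1/6+1/(2t))K}\big)$$
configurations.

**Edge weights.** Any set of at most two bands avoids one of the three groups. We can therefore partition the items into $N_1,N_2,N_3$ such that $V_i\cap U_g=\emptyset$ for $i\in N_g$. Likewise, we partition the bands $1,\dots,K$ into $C_1,C_2,C_3$ with $C_g\cap U_g=\emptyset$.

Consider the complete tripartite graph on the configurations of the three groups. An edge between the two groups other than $U_g$ determines $\pi$ on $V\setminus U_g$. If some pair $k<l$ in $V\setminus U_g$ has $\pi_k-\pi_l\notin I_{kl}$, the edge gets weight $-\infty$. Otherwise, it gets the weight
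$$\max\Big\{p(S)\ \Big|\ S\subseteq N_g,\ \sum_{k\in C_g}\Gamma_k\pi_k+\sum_{i\in S}\max\big\{0,\max_{k\in V_i}(a_i^k-\pi_k)\big\}\le b_g\Big\}.\tag{11}$$
This is a KP and can be solved in time $O(nB)$. One $(\max,+)$-product and $O(M^2)$ further operations yield a triangle of maximum weight.

**Correctness.** A triangle of finite weight defines a dual vector $\pi$. Every pair of bands is tested by one of its edges, so $\pi$ lies in the cell. By Lemma 5.2 and $a_i(\pi)\ge a_i^0\ge0$, the item weights in (11) equal $a_i(\pi)$. Adding the three constraints gives $W_\pi(S)\le B$ for the union $S$ of the three solutions. Hence the weight of the triangle is the profit of a feasible set.

Conversely, let $S$ be optimal and let $\pi$ be a basic minimizer from Lemma 2.1. Take a cell containing $\pi$, a tree showing that $\pi$ is basic, and the true values of $\pi$ on $Z$. Each difference along a tree edge is a threshold lying in its interval, so it belongs to $\Delta_{kl}$. Thus $\pi$ restricts to a configuration on each group.

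For the sets $S\cap N_g$, the three left-hand sides in (11) are non-negative integers with sum $W(S)\le B$. Some choice of $b_1,b_2,b_3$ therefore admits all three, and the triangle has weight at least $p(S)$.

**Running time.** The number of trees is constant, and $\log^K(2B)=O(B)$. Hence we build $O(n^{K/2}\cdot B\cdot B^{t-1}\cdot B^2)$ graphs. Each costs $O(M^2nB+\phi(P)M^\mu)$, which gives the claimed bound. ∎

We combine this reduction with the following results.

- Alon, Galil and Margalit [2] compute the product in Theorem 5.3 in time $P\,M^{\omega+\varepsilon}\log^{O(1)}(2PM)$ for every $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. So we may take $\phi(P)=P^2$ and any $\mu>\omega$.
- The bound $\omega\le9/4$ is proved in [15]. Pass [17] gives a constructive proof for integer matrices.
- Alman and Vassilevska Williams [1, Theorem 2] compute the product for real matrices by a Las Vegas algorithm in expected time $O(M^{2.998})$. The entries are only added, subtracted and compared. Replacing $-\infty$ by $-(P+1)$, we may take $\phi=1$ and $\mu=2.998$.

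**Corollary 5.4.** *For fixed $K\ge2$, the $K$-band RKP can be solved exactly*

*(i) in time $O(n^{(7/8+\varepsilon)K+1}B^{e}P^2)$ for every $\varepsilon>0$, where $e$ depends only on $\varepsilon$, and in particular in time $O(n^{0.9K+1}B^{53}P^2)$;*

*(ii) in time $O(n^{0.999K+1}BP^2)$, which is linear in the capacity;*

*(iii) for arbitrary profits, in expected time $O(n^{0.9997K+1}B^{e})$, where $e$ is an absolute constant.*

*Proof.* For (i), take $\mu$ close to $9/4$ and $t$ large. The explicit bound follows with $\mu=2.26$ and $t=50$. For (iii), take $\mu=2.998$ and $t=50000$.

For (ii), first let $B\le n^{K/530}$. Then $n^{0.9K}B^{52}\le n^{529K/530}$, and (i) suffices. Otherwise, we solve the KP of every vector from Lemma 2.2 by the DP over profits, which is correct by Lemma 2.1. This takes time $O(n^{K+1}P)=O(n^{529K/530+1}BP)$. Since $529/530<0.999$, the claim follows. ∎

A slope below one in (i) does not depend on the recent preprints. With the classical bound $\omega<2.376$ of [7], the same proof gives $0.896$ in place of $7/8+\varepsilon$.

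## 6. Conclusions

In this paper, we reduced the complexity of the $K$-band RKP from $O(K!\,n^{K+1}B)$ to $O\big(K^6\binom{n+K}{K}B\big)$ for $K\ge3$, and to $O(n^2B\log n)$ for $K=2$. For fixed $K$ and $c\log B\le n\le B$, no pure DP improves on this by more than a power of $\log B$. Matrix products lower the coefficient of $K$ in the exponent to $7/8+\varepsilon$ at the cost of a polynomial in $B$ and $P$, while under ETH the exponent cannot become sublinear in $K$.

Our results are worst-case bounds, and we have not carried out a computational study. The DP of Section 3 stores many tables at once and thus needs more memory than that of [6]. The algorithms of Section 5 pay off only for large $K$. It remains open whether the logarithm for $K=2$ can be removed, and whether a coefficient below one is possible for arbitrary profits with a running time linear in $B$.

## Appendix A. Omitted Proof of Lemma 4.2

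Let $\eta=2^{-8J-4}/3$. Choose $c_1\ge1/\eta$ so large that $h\ge c_1\log q$ implies $q2^{-h}<1$ and $q(1-\eta^2)^{h/4}\le1$. Draw the sizes independently and uniformly from $\{1,\dots,q\}$.

For $\xi\in\{1,\dots,q-1\}$, call an object $o$ *bad* if $\xi w_o/q$ is at distance less than $\eta$ from an integer. Since $q$ is prime, this has probability at most $2\eta+1/q\le3\eta$. Hence at least $h/4$ objects are bad with probability at most $2^{2hJ}(3\eta)^{h/4}=2^{-h}$. By the union bound, we can fix sizes such that fewer than $h/4$ objects are bad for every $\xi$.

Let $\zeta$ be the primitive $q$-th root of unity with the smallest positive argument. If $o$ is not bad for $\xi$, then $|1+\zeta^{\xi w_o}|\le2(1-\eta^2)$. A set $Y$ with $|Y|\ge h/2$ contains at least $h/4$ such objects. The number of its subsets with total size congruent to $b$ modulo $q$ is therefore
$$\frac1q\sum_{\xi=0}^{q-1}\zeta^{-\xi b}\prod_{o\in Y}\big(1+\zeta^{\xi w_o}\big)\le\frac{2^{|Y|}}{q}\Big(1+q(1-\eta^2)^{h/4}\Big)\le\frac{2^{|Y|+1}}{q}.\qquad∎$$
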